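# When Can a Predictor Graph Replace Eigenvalue Conditions? Variable Selection with Sparse Marginal Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-guided regression is meant for correlated predictors, but its guarantees usually assume that the design is well conditioned. We ask for which graphs this assumption can be removed. We study the model that motivates the method of Yu and Liu (2016): there are $p$ Gaussian predictors, their precision matrix is supported on a known graph, and at most $k$ of them are marginally correlated with the response. Call a class of graphs tractable if a polynomial-time procedure finds an accurate sparse predictor with sample size and model size quasi-polynomial in $k\log p$, whatever the condition number. Running time may depend polynomially on the numerical precision. We prove that a bounded-degree class is tractable if its largest clique minor of depth $r$ has size quasi-polynomial in $r$. This covers bounded-degree planar graphs and all bounded-degree hereditary classes with strongly sublinear separators. For hereditary classes we also prove the converse, assuming that planted clique is hard for circuits of slightly superpolynomial size. Under that hypothesis, variable selection is hard on graphs of degree three even when the precision matrix is given. The lower bound concerns procedures with sparse output.

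**Keywords:** Computational lower bound; Graph; Model selection; Prediction; Sparse regression

## 1 Introduction

Best subset regression predicts well from few observations under any Gaussian design, but it requires an exhaustive search. Fast methods such as the Lasso are analyzed under restricted eigenvalue conditions (Bickel et al. (2009)), which can fail when the predictors are strongly dependent. One would hope that a graph describing the dependence could take the place of such conditions.

Yu and Liu (2016) gave a reason for this hope. The regression vector equals the precision matrix times the vector of marginal covariances. If few marginal covariances are nonzero, the regression vector is supported on a few neighborhoods of the graph. Their SRIG method therefore applies the latent group Lasso (Obozinski et al. (2011)) to neighborhoods. Its finite sample bound still assumes a restricted eigenvalue condition, and it also requires the support to be a union of connected components. This leaves open what the graph and the marginal sparsity achieve by themselves.

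The closest work is Kelner et al. (2021), on ordinary sparse regression. They removed eigenvalue conditions at the price of a sample size nearly proportional to the treewidth of the graph. Treewidth can be of order $\sqrt p$ for bounded-degree planar graphs. They also showed that the preconditioned Lasso fails when the treewidth is large, and they gave an algorithm for sparse covariance matrices with time exponential in the sparsity. Other positive results assume walk-summability (Kelner et al. (2020)) or a random support (Chandrasekaran et al. (2025)). Dynamic programs for subset selection on special graphs take the quadratic objective as given (Das and Kempe (2008); Bhathena et al. (2026)).

On the negative side, sparse estimation is hard for worst-case designs (Zhang et al. (2014); Foster et al. (2015); Lin et al. (2026)). For Gaussian designs there is evidence of a quadratic gap in sample size (Buhai et al. (2024)). These results do not address a known bounded-degree graph with sparse marginal covariances.

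In this paper, we show that the deciding quantity in the model of Yu and Liu is the size of the *shallow* clique minors of the graph. Suppose the degree is at most $d$ and clique minors of depth $O(k\log^2p)$ have size at most $h$. We give a polynomial-time estimator whose sample size and model size are $(2kdh\log p)^{O(\log 2k)}$, with no dependence on the condition number. For a bounded-degree planar graph and $k=(\log p)^{O(1)}$, this is $\exp\{O((\log\log p)^2)\}$.

Conversely, under a planted clique hypothesis, large shallow clique minors defeat every efficient procedure with sparse output. Together the two results classify all hereditary bounded-degree classes at the quasi-polynomial scale.

Section 2 introduces the model and the method, and Section 3 gives its two subroutines. Section 4 states the theorems, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Motivation and Methodology

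We observe $n$ independent copies of $(x,y)$, collected in $(X,Y)$, where
$$
y=x^T\beta^0+\epsilon,\qquad x\sim N(0,\Sigma),\qquad \epsilon\sim N(0,\sigma^2).
$$
The error is independent of $x$, $\Sigma$ is positive definite, and $\sigma>0$. Write $\Omega=\Sigma^{-1}$, $c=\mathrm{Cov}(x,y)$ and $\sigma_y^2=\mathrm{Var}(y)$, so that $\beta^0=\Omega c$. For a positive definite matrix $P$, let $\|a\|_P^2=a^TPa$. The prediction loss is $\|\hat\beta-\beta^0\|_\Sigma^2$.

Let $G$ be a known graph on $V=\{1,\dots,p\}$, with $p\ge2$. For $U\subseteq V$, let $\mathcal N(U)$ consist of $U$ and its neighbors. Fix $1\le k\le p$, and put $L=\lceil\log_2p\rceil$ and $\ell_0=\lceil\log_2k\rceil$. We consider two conditions.

**(C1)** $G$ has maximum degree at most $d$, where $d\ge1$, and $\Omega_{ij}=0$ for all distinct nonadjacent $i,j$.

**(C2)** The vector $c$ has at most $k$ nonzero entries.

Under these conditions $\beta^0$ has at most $k(d+1)$ nonzero entries. For $W\subseteq V$, define the seminorm
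$$
\|a\|_W=(a_W^T\Sigma_{WW}^{-1}a_W)^{1/2}=\max\{u^Ta:\ \mathrm{supp}(u)\subseteq W,\ \|u\|_\Sigma\le1\}.
$$

**Proposition 1.**

(a) $\|a\|_W=\min\{\|v\|_\Omega: v_W=a_W\}$.

(b) Under (C1), $\|v\|_W=\|v\|_\Omega$ whenever $\mathcal N(\mathrm{supp}(v))\subseteq W$.

(c) The smallest loss of a vector supported on $W$ is $\|\beta^0\|_\Sigma^2-\|c\|_W^2$.

By (c), $\|c\|_W^2$ is the variance explained by the predictors in $W$. By (b), the distance between two candidates for $c$ that differ on a small set is determined by a small covariance matrix. That matrix can be estimated to relative accuracy however ill conditioned it is. We therefore search for the support of $c$.

The search runs over intervals in an ordering of the vertices. If an interval has few outside neighbors, a few candidate supports inside it can stand in for all the others.

> **Sparse Regression by Separators (SRS)**
>
> **Step 1.** Compute the ordered sets $V_1,\dots,V_{4kL}$ of Section 3.1.
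>
> **Step 2.** For each $V_s$, each $\ell=0,\dots,\ell_0$ and each nonempty interval $I$ of $V_s$, obtain $D_\ell(I)\subseteq I$ by applying the algorithm of Section 3.2 to a list of candidates.
>
> - For $\ell=0$, the candidates are the singletons of $I$.
> - For $\ell\ge1$, they are the sets $D_{\ell-1}(I_1)\cup D_{\ell-1}(I_2)$, over all splits of $I$ into two consecutive, possibly empty, intervals. Here $D_{\ell-1}(\emptyset)=\emptyset$.
>
> **Step 3.** Return the least squares fit $\hat\beta$ on $\hat J=\mathcal N\big(\bigcup_sD_{\ell_0}(V_s)\big)$.

The only tuning parameter is $k$.

## 3 Computation

### 3.1 Ordering the graph

A *clique minor of depth $r$ and size $h$* consists of $h$ disjoint vertex sets, called branch sets. Each induces a connected subgraph of radius at most $r$, and every two are joined by an edge. Let $h_G(r)$ be the largest such $h$. Define
$$
w=800\,kdL^3\,h_G(80kL^2)^2. \tag{1}
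$$

**Proposition 2.** Let $G$ have maximum degree at most $d$. In polynomial time one can compute linearly ordered sets $V_1,\dots,V_{4kL}\subseteq V$ such that:

(a) every set of at most $k$ vertices is contained in some $V_s$;

(b) every interval $I$ of $V_s$ has at most $w$ neighbors in $V_s\setminus I$.

This proposition assembles known ideas. It follows the deletion strategy of Baker (1994) and uses the separator algorithm of Plotkin et al. (1994) with vertex weights, as in Dvořák (2020).

### 3.2 Compression algorithm

Let $\hat\Sigma=X^TX/n$, $\hat c=X^TY/n$ and $\hat\sigma_y^2=Y^TY/n$. Write $|a|_W^2=a_W^T\hat\Sigma_{WW}^{-1}a_W$.

Fix an interval $I$ of $V_s$ and candidates $T_1,\dots,T_m\subseteq I$. Let $B$ be the set of neighbors of $I$ in $V_s\setminus I$, and let $b=|B|+1$. For $z=(a,t)\in\mathbb R^p\times\mathbb R$, put
$$
\pi z=(a_B,t)\in\mathbb R^b,\qquad q_W(z)=|a-t\hat c|_W^2+t^2\hat\sigma_y^2/n .
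$$
Let $E_j=\{(a,t):\mathrm{supp}(a)\subseteq T_j\cup B\}$. A positive definite quadratic form $Q$ on $E_j$ induces one on $\mathbb R^b$, namely the Schur complement
$$
\bar Q(g)=\min\{Q(z):z\in E_j,\ \pi z=g\}.
$$

> **Compression Algorithm**
>
> **Step 0.** Let $Q_j$ be the restriction of $q_{T_j\cup B}$ to $E_j$, and let $\theta=1/(2b)$.
>
> **Step 1.** For each $j$, take a $\bar Q_j$-orthogonal basis of $\mathbb R^b$ whose vectors satisfy $1/4\le\bar Q_j(g)\le1$. Pool these bases. Choose $g_1,\dots,g_b$ from the pool so that every pooled vector is a combination of them with coefficients in $[-2,2]$. Let $j(i)$ be the index that supplied $g_i$, and put $D=\bigcup_iT_{j(i)}$.
>
> **Step 2.** For each $i\le b$ and $j\le m$, form $Q'=(1-\theta)Q_{j(i)}+\theta q_{\mathcal N(D\cup T_j)}$ on $E_{j(i)}$. If $\det\bar Q'>2\det\bar Q_{j(i)}$ for some pair, replace $Q_{j(i)}$ by that $Q'$ and return to Step 1. Otherwise output $D$.

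The vectors chosen in Step 1 form a 2-approximate barycentric spanner. Every finite spanning set has one, and it can be found in polynomial time (Awerbuch and Kleinberg (2008)). Keeping a few representatives of many partial solutions is familiar from parameterized algorithms (Fomin et al. (2016)).

The difficulty here is that the representation must be stable in a norm that depends on a large, unknown covariance matrix. Step 2 maintains a lower bound on that norm and improves it only where the current choice requires.

## 4 Theoretical Properties

We call a randomized procedure *efficient* if it reads binary digits of its input and runs in time polynomial in $p$, $n$ and $\Lambda$. Here $\Lambda$ is a supplied integer such that the eigenvalues of the covariance matrix of $(x,y)$ lie in $[2^{-\Lambda},2^\Lambda]$. It measures numerical precision. Neither the sample size nor the model size may depend on it.

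### 4.1 Finite Sample Bounds

**Theorem 1.** Assume (C1). Let $M=w^{2\ell_0+3}$, with $w$ as in (1). There is an absolute constant $C$ such that, if $n\ge CM\log p$, then with probability at least $1-p^{-2}$ we have $|\hat J|\le M$ and
$$
\|\hat\beta-\beta^0\|_\Sigma^2\le CM^3\Big\{\min_{\|c^\circ\|_0\le k}\|c-c^\circ\|_\Omega^2+\frac{\sigma_y^2M\log p}{n}\Big\}.
$$
On the same event, the number of arithmetic operations is polynomial in $p$, $n$ and $\log\kappa$, where $\kappa$ is the condition number of $\Sigma$. SRS has an efficient implementation with the same statistical guarantee.

*Remark 1.* Under (C2) the minimum is zero. If $d$ is bounded and $h_G(r)$ is bounded by a fixed polynomial in $r$, then $M=p^{o(1)}$ whenever $\log k=o(\sqrt{\log p})$. No condition is placed on the eigenvalues, the edge strengths or the smallest nonzero coefficient.

### 4.2 Computational Lower Bound

A class $\mathcal G$ of graphs is *hereditary* if it is closed under taking induced subgraphs. Put
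$$
h_{\mathcal G}(r)=\sup_{G\in\mathcal G}h_G(r),\qquad \phi_C(u)=\exp\{C\log^C(u+2)\}.
$$
We call $h_{\mathcal G}$ *quasi-polynomial* if, for some $C$, $h_{\mathcal G}(r)\le\phi_C(r)$ for all $r\ge1$. We use a normalization and a complexity hypothesis.

**(C3)** $\sigma^2=1$ and $1/2\le\|\beta^0\|_\Sigma^2\le2$.

**(C4)** There is $\alpha\in(0,1)$ such that the following holds for all large $N$. No randomized Boolean circuit of size at most $2^{(\log_2N)^{1+\alpha}}$ accepts $G(N,1/2)$ with probability at most $1/3$, while accepting $G(N,1/2)$ with a planted clique of size $\lceil N^{1/3}\rceil$ with probability at least $2/3$.

Condition (C4) is stronger than the usual polynomial-time planted clique hypothesis. It is a nonuniform analogue, with a smaller time bound, of the hypothesis of Manurangsi et al. (2021). The best known algorithms take time $N^{\Theta(\log N)}$.

**Theorem 2.** Assume (C4) and fix $C\ge1$.

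(a) Let $\mathcal G$ be a hereditary class of bounded degree for which $h_{\mathcal G}$ is not quasi-polynomial. No efficient procedure has the following property for all sufficiently large $G\in\mathcal G$, all $k$, and all distributions satisfying (C1)–(C3). Given $G$, $k$, the matrix $\Omega$ and $\lceil p^C\phi_C(k\log p)\rceil$ observations, it returns with probability at least $2/3$ a set $J$ with
$$
|J|\le\phi_C(k\log p)\qquad\text{and}\qquad\|c\|_J^2\ge1/p .
$$

(b) For the class of all graphs of maximum degree three, this remains impossible when $k\le(\log p)^8$ and $J$ may have $\exp\{(\log p)^{\alpha/3}\}$ elements.

*Remark 2.* In (b), at most $4k$ predictors explain the whole signal. Nevertheless, no efficient procedure can always find a much larger set that explains even a vanishing part of it.

*Remark 3.* The theorem covers SRIG with any efficient choice of weights, once the fit is pruned to at most $n$ active neighborhoods. Such pruning never increases the objective. If the fitted vectors of the active groups are linearly dependent, rescale the groups along the dependence, in a direction that does not increase the penalty, until one vanishes.

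### 4.3 The Dichotomy

Call $\mathcal G$ *tractable* if there are a constant $C$ and an efficient procedure with the following property, for every $G\in\mathcal G$, every $k$ and every distribution satisfying (C1)–(C3). Given $G$, $k$ and $\lceil\phi_C(k\log p)\rceil$ observations, it returns with probability at least $2/3$ a vector with
$$
\|\hat\beta\|_0\le\phi_C(k\log p)\qquad\text{and}\qquad\|\hat\beta-\beta^0\|_\Sigma^2\le1/4 .
$$

**Theorem 3.** Let $\mathcal G$ be a hereditary class of bounded degree. If $h_{\mathcal G}$ is quasi-polynomial, then $\mathcal G$ is tractable. Under (C4), the converse holds.

*Remark 4.* Planar graphs have $h_G(r)\le4$. More generally, suppose that the $p$-vertex members of a hereditary class have balanced separators of size $O(p^{1-\varepsilon})$ for a fixed $\varepsilon>0$. Then $h_{\mathcal G}$ is bounded by a polynomial (Dvořák and Norin (2016)). This includes lattices and bounded-degree nearest-neighbor graphs in any fixed dimension (Miller et al. (1997)).

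Bounded-degree expanders have clique minors of depth $O(\log p)$ and size $p^{\Omega(1)}$ (Plotkin et al. (1994)). Under (C4), a hereditary bounded-degree class containing an infinite expander family is therefore not tractable.

### 4.4 Two Cases in Which Screening Suffices

Additional structure gives polynomial bounds by a simpler method. Let $B_i$ be the ball of radius $\rho$ around $i$, and let $g$ be the largest size of a ball of radius $2\rho$. Put $\delta=C_0\sqrt{(g+\log p)/n}$, where $C_0$ is a large absolute constant. Select $i$ if $|\hat c|_{B_i}>2\delta\hat\sigma_y$, and fit least squares on the union of the selected balls.

**Proposition 3.** Assume (C1), (C2) and one of the following:

(a) $\rho=1$, and $\Omega$ is a sum of positive semidefinite matrices, each supported on a clique of $G$;

(b) $\rho=k$.

There is an absolute constant $C$ such that, if $n\ge C(kg+\log p)$, then with probability at least $1-p^{-2}$ the fit uses at most $kg$ predictors and has loss at most $C\sigma_y^2k(g+\log p)/n$.

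Case (a) includes decomposable models and acyclic linear structural equation models with moral graph $G$. Case (b) is useful on lattices. It does not replace Theorem 1, because $g$ can be exponential in $k$ even for planar graphs of degree three.

## 5 Conclusion

When the marginal covariances are sparse, a bounded-degree predictor graph can replace eigenvalue conditions if it has no large shallow clique minors. Under (C4), these minors are the only obstruction for hereditary classes and sparse estimators, at the quasi-polynomial scale.

We do not know whether the exponent $O(\log k)$ in Theorem 1 can be made constant, or whether Theorem 2 extends to estimators with dense output. The bound in Theorem 1 involves $\sigma_y^2$ rather than $\sigma^2$, and its constants are not intended for practical use.

## Supplementary Material

### S.1 Proof of Proposition 1 and a concentration bound

If $\mathrm{supp}(u)\subseteq W$ and $v_W=a_W$, then $u^Ta=u^Tv\le\|u\|_\Sigma\|v\|_\Omega$. Equality holds for $u_W=\Sigma_{WW}^{-1}a_W$ and $v=\Sigma u$. This proves (a).

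For (b), the vector $u=\Omega v$ is supported on $W$, and it satisfies $u^Tv=\|v\|_\Omega^2$ and $\|u\|_\Sigma=\|v\|_\Omega$. Part (c) is the Pythagorean identity for the projection of $x^T\beta^0$ on the span of $x_W$. ∎

The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie in $\sqrt n\pm(\sqrt m+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek (2001)). Apply this to the whitened vector $(x_W,y)$, and take a union bound over $W$. For $\delta=C_0\sqrt{M\log p/n}\le1/2$, the following event $\mathcal E$ has probability at least $1-p^{-2}$:

*For every $|W|\le M$, the sample second-moment matrix of $(x_W,y)$ lies between $1-\delta$ and $1+\delta$ times its expectation.*

We take $C_0$ large enough that $\delta^2\ge1/n$. On $\mathcal E$, any two linear combinations $f,f'$ of $(x_W,y)$ satisfy $|\hat Eff'-Eff'|\le\delta\,\mathrm{sd}(f)\,\mathrm{sd}(f')$, where $\hat E$ denotes the sample mean. Consequently, for $|W|\le M$,
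$$
\tfrac12\|a\|_W^2\le|a|_W^2\le2\|a\|_W^2,\qquad
\|\hat c-c\|_W\le\delta\sigma_y,\qquad
\tfrac12\sigma_y^2\le\hat\sigma_y^2\le2\sigma_y^2. \tag{2}
$$

Let $\beta^W$ and $\hat\beta^W$ be the population and sample least squares fits on $W$, and put $\Delta=\hat\beta^W-\beta^W$. The residual $f=y-x^T\beta^W$ is uncorrelated with $x_W$ and has variance at most $\sigma_y^2$. The normal equations give
$$
(1-\delta)\|\Delta\|_\Sigma^2\le\hat E(x^T\Delta)^2=\hat E(f\,x^T\Delta)\le\delta\sigma_y\|\Delta\|_\Sigma .
$$
Hence, simultaneously for all $|W|\le M$,
$$
\|\hat\beta^W-\beta^0\|_\Sigma^2\le\min_{\mathrm{supp}(\beta)\subseteq W}\|\beta-\beta^0\|_\Sigma^2+4\delta^2\sigma_y^2. \tag{3}
$$

### S.2 Proof of Proposition 2

Put $\varepsilon=1/(10kL)$, $r=8L/\varepsilon=80kL^2$ and $h=h_G(r)$. Let $\mu$ assign positive integer weights to the vertices, with $\mu(V)\le2^{4L}$.

**One separator.** Given $R_0\subseteq V$, we construct disjoint sets $A,F\subseteq R_0$ such that $|A|\le h^2r$, $\mu(F)\le\varepsilon\mu(R_0)$, and every component of $G[R_0\setminus(A\cup F)]$ has weight at most $\mu(R_0)/2$.

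Start with $A=F=\emptyset$. Throughout, $A$ is the union of the branch sets of a depth-$r$ clique minor, each with at most $hr$ vertices. Thus $|A|\le h^2r$.

Suppose that some component $R$ has weight greater than $\mu(R_0)/2$. Remove from $A$ every branch set with no neighbor in $R$. This leaves $R$ a component. Choose $v\in R$ and measure distances in $G[R]$. There are two cases.

1. Every vertex of $R$ is within distance $r$ of $v$. Add a new branch set consisting of $v$ and a shortest path from $v$ to a neighbor of each existing branch set. The result is a depth-$r$ clique minor. There were therefore at most $h-1$ existing sets, and the new one has at most $(h-1)r+1\le hr$ vertices.

2. Some $v'\in R$ is at distance greater than $r$ from $v$. The balls of radius $r/2$ around $v$ and $v'$ are disjoint, so one has weight at most $\mu(R_0)/2$. Since $(1+\varepsilon)^{r/2}\ge2^{4L}$, some ball $Z$ with the same center and radius less than $r/2$ has an outer boundary in $R$ of weight at most $\varepsilon\mu(Z)$. Add this boundary to $F$. Then $Z$ becomes a component of weight at most $\mu(R_0)/2$.

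In both cases the next heavy component, if there is one, is a proper subset of $R$. In case 2 it also avoids $Z$. The process therefore stops within $p$ steps, and the sets $Z$ are disjoint. This gives $\mu(F)\le\varepsilon\mu(R_0)$.

**One ordering.** Apply this construction to $V$, and then recursively to the resulting components. There are at most $4L+1\le5L$ levels. The union $F^*$ of all the sets $F$ has weight at most $5L\varepsilon\mu(V)=\mu(V)/(2k)$.

Order $V\setminus F^*$ by listing $A$ first and then the components one after another, each ordered recursively. Every node of the recursion occupies an interval.

Consider an edge that crosses a given gap of the ordering, and take the deepest node containing both endpoints. One endpoint lies in the set $A$ of that node, and its interval straddles the gap. At most one node on each level straddles the gap, so at most $5Ldh^2r$ edges cross it. An interval therefore has at most $10Ldh^2r=w$ outside neighbors in $V\setminus F^*$.

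**Covering small sets.** Start with $\mu\equiv1$. For $s=1,\dots,4kL$, compute $F_s^*$, put $V_s=V\setminus F_s^*$, and double the weights on $F_s^*$. The total weight is always at most
$$
p\{1+1/(2k)\}^{4kL}\le2^Le^{2L}<2^{4L}.
$$
Each vertex thus lies in fewer than $4L$ of the sets $F_s^*$. Any $k$ vertices meet fewer than $4kL$ of them, which proves (a). ∎

### S.3 Proof of Theorem 1

We work on $\mathcal E$ and write $e(a)=\|a-c\|_\Omega+\delta\sigma_y$.

**Lemma 1.** Suppose that all candidates have size at most $\tau$, where $\tau\ge1$ and $(d+1)(b+1)\tau\le M$.

(a) The compression algorithm makes at most $mb\log_2(9\kappa n)$ replacements, and its output satisfies $|D|\le b\tau$.

(b) Suppose that $\mathrm{supp}(c')\subseteq V_s$ and $\mathrm{supp}(c')\cap I\subseteq T_j$ for some $j$. Then there is a vector $v$ supported on $I$ such that $\mathrm{supp}(c'+v)\cap I\subseteq D$ and $\|v\|_\Omega\le50b^2e(c')$.

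*Proof.* Every set $W$ used by the algorithm lies in $\mathcal N(I)$ and has size at most $M$. At all times, $Q_j$ is a positive definite convex combination of the corresponding forms $q_W$.

(a) Let $W_0=T_j\cup B$ and $z=(a,t)\in E_j$. Write $a-t\hat c=u-tu'$, where $u$ is the part of $a-t\hat c$ on $W_0$ and $u'$ is the part of $\hat c$ outside $W_0$. By (2),
$$
|u|_W^2\le4\kappa|u|_{W_0}^2,\qquad |u'|_W^2\le4\kappa|\hat c|_W^2\le4\kappa\hat\sigma_y^2 .
$$
Hence $q_W\le9\kappa n\,q_{W_0}$ on $E_j$. So $\det\bar Q_j$ never exceeds $(9\kappa n)^b$ times its initial value. Each replacement more than doubles one of these $m$ determinants, which bounds the number of replacements. The set $D$ is a union of at most $b$ candidates.

(b) Let $a$ be the part of $c'$ on $I\cup B$, and put $z=(a,1)\in E_j$. Since $c'$ vanishes outside $V_s$, the vectors $a$ and $c'$ agree on $\mathcal N(I)$. By (2) and Proposition 1(a), every set $W$ used by the algorithm satisfies
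$$
q_W(z)\le4\|c'-c\|_\Omega^2+6\delta^2\sigma_y^2\le\eta^2,\qquad\text{where }\eta=\sqrt6\,e(c').
$$
It follows that $\bar Q_j(\pi z)\le\eta^2$. The coefficients of $\pi z$ in the $j$th basis of Step 1 have Euclidean norm at most $2\eta$, and so have absolute sum at most $2\sqrt b\,\eta$. Therefore
$$
\pi z=\sum_{i=1}^b\alpha_ig_i,\qquad|\alpha_i|\le4\sqrt b\,\eta .
$$

Now let $W=\mathcal N(D\cup T_j)$, and consider the form $Q'$ for the pair $(i,j)$ at termination. The eigenvalues of $\bar Q'$ relative to $\bar Q_{j(i)}$ are at least $1-\theta$, and their product is at most 2. The largest is thus at most $2(1-\theta)^{-(b-1)}\le4$, so $\bar Q'(g_i)\le4$. Hence there is $z_i\in E_{j(i)}$ with $\pi z_i=g_i$ and $q_W(z_i)\le4/\theta=8b$.

Put $z'=\sum_i\alpha_iz_i$. Since $\pi z'=\pi z$, we have $z'=(a',1)$ with $a'_B=a_B$ and $\mathrm{supp}(a')\subseteq D\cup B$. The triangle inequality gives
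$$
q_W(z')^{1/2}\le b\cdot4\sqrt b\,\eta\cdot\sqrt{8b}\le12b^2\eta .
$$
The vector $v=a'-a$ is supported on $D\cup T_j$, and $c'+v$ agrees with $a'$ on $I$. By Proposition 1(b) and (2),
$$
\|v\|_\Omega=\|v\|_W\le\sqrt2\,q_W(z'-z)^{1/2}\le\sqrt2\,(12b^2+1)\eta\le50b^2e(c').\qquad∎
$$

**Model size.** We have $w\ge800$ and $b\le w+1\le2w$. By induction, the candidates at level $\ell$ have size at most $(4w)^\ell\le w^{2\ell}$. Since $(d+1)(b+1)\le w^3$, Lemma 1 applies to every call. Moreover,
$$
|\hat J|\le(d+1)\cdot4kL\cdot2w\cdot w^{2\ell_0}\le M .
$$

**Prediction loss.** Fix $c^\circ$ with at most $k$ nonzero entries, and choose $V_s$ containing its support. We claim that if an interval $I$ contains at most $2^\ell$ points of $\mathrm{supp}(c^\circ)$, then some $v$ supported on $I$ satisfies
$$
\mathrm{supp}(c^\circ+v)\cap I\subseteq D_\ell(I),\qquad e(c^\circ)+\|v\|_\Omega\le w^{3\ell+3}e(c^\circ). \tag{4}
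$$
For an empty interval take $v=0$. For $\ell=0$, the claim follows from Lemma 1(b).

For $\ell\ge1$, split $I$ into intervals $I_1,I_2$, each containing at most $2^{\ell-1}$ support points. Obtain $v_1$ and $v_2$ by applying the induction hypothesis to the same vector $c^\circ$ on each interval. Within $I$, the vector $c'=c^\circ+v_1+v_2$ is supported on a candidate. Lemma 1(b) supplies $v_3$, and $v=v_1+v_2+v_3$ satisfies
$$
e(c^\circ)+\|v\|_\Omega\le(1+50b^2)\{e(c^\circ)+\|v_1\|_\Omega+\|v_2\|_\Omega\}\le102b^2w^{3\ell}e(c^\circ).
$$
Since $102b^2\le408w^2\le w^3$, this proves (4).

Apply (4) with $I=V_s$ and $\ell=\ell_0$. Then $\beta=\Omega(c^\circ+v)$ is supported on $\hat J$, and
$$
\|\beta-\beta^0\|_\Sigma^2=\|c^\circ+v-c\|_\Omega^2\le w^{6\ell_0+6}e(c^\circ)^2\le M^3e(c^\circ)^2 .
$$
The stated bound follows from (3).

**Running time.** There are polynomially many calls to the compression algorithm, each with at most $p+1$ candidates. Lemma 1(a) then gives the operation count.

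For the efficient implementation, round the data to $O(\Lambda+\log(np))$ binary places. This changes the sample norm of every unit-variance linear combination by at most $1/n$. Thus $\mathcal E$ persists with a larger $C_0$, and the proof uses only $\mathcal E$. Each $Q_j$ combines polynomially many rational forms $q_W$, with weights that are products of polynomially many factors $\theta$ and $1-\theta$. All numbers therefore have polynomial length. The implementation returns zero if it meets a singular $\hat\Sigma_{WW}$ or exceeds its time bound. ∎

### S.4 Proof of Theorem 2

The reduction has three stages. A planted clique gives a sparse null vector, the null vector gives a regression model, and the model is placed on a graph of the class. Notation in this section is independent of Section 3.2. Put
$$
q=\lceil\log_2N\rceil,\qquad t=\lceil(\log_2N)^{\alpha/2}\rceil,\qquad m=\lceil N^{0.7t}\rceil ,
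$$
and let $N\to\infty$.

The first stage uses the randomized graph product of Berman and Schnitger (1992), with an analysis that follows Manurangsi et al. (2021). Hiding a short linear dependence in a planted subgraph is an idea used in cryptography (Applebaum et al. (2010); Ghosal et al. (2025)).

**Lemma 2.** From an $N$-vertex graph one can construct, in randomized time $2^{O(qt)}$, an integer matrix $A$ with $\nu\le m^3$ columns. Each row has at most 3 nonzero entries, and each column has at most $2q$. With probability $1-o(1)$:

(a) for input $G(N,1/2)$, every nonzero vector in $\ker A$ has more than $2^t$ nonzero entries;

(b) for the planted input, some nonzero vector in $\ker A$ has at most $q^5$ nonzero entries.

*Proof.* Draw $m$ tuples, each consisting of $t$ independent uniform vertices. Form a graph $\Gamma$ on these tuples. Two tuples are joined if every vertex of one is equal or adjacent to every vertex of the other.

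In the planted case, the number of tuples inside the clique is binomial with mean at least $N^{t/30}$. So with probability $1-o(1)$, $\Gamma$ has a clique of size $2q+2$.

Now consider the null case. If $j$ given tuples contain fewer than $jt/10$ distinct vertices, at least $0.9jt$ draws repeat an earlier draw. This has probability at most $2^{jt}(jt/N)^{0.9jt}$. For $j\le2^{t+1}$ we have $jt=N^{o(1)}$. A union bound over at most $m^j$ choices gives total probability at most
$$
\sum_{j\ge1}N^{-(0.2-o(1))jt}=o(1).
$$
Fix tuples for which none of these events occurs.

Suppose that $\Gamma$ has a subgraph on $j\le2^{t+1}$ vertices with minimum degree at least $q$. Record its vertices and $q$ neighbors of each. There are at most $(mj^q)^j\le2^{jq(2t+1)}$ possible records. A record involves at least $jt/10$ input vertices, and forces each to have at least $qt/10-1\ge qt/20$ specified neighbors. It therefore forces at least $jqt^2/400$ distinct input edges. The probability that such a subgraph exists is at most
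$$
\sum_{j\ge1}2^{jq(2t+1-t^2/400)}=o(1).
$$

Number the edges of $\Gamma$ by distinct positive integers $e\le m^2$. For each nonisolated vertex $a$, impose the equations
$$
\sum_{e\ni a}e^iu_e=0,\qquad i=0,\dots,q-1. \tag{5}
$$
By the Vandermonde determinant, a vertex that meets the support of a solution meets more than $q$ of its edges. In the null case, every nonzero solution therefore has more than $2^t$ nonzero entries. A clique of size $2q+2$ carries $(q+1)(2q+1)$ variables, which enter only $2q(q+1)$ equations. So it supports a nonzero solution.

Finally, evaluate each sum in (5) along a balanced binary tree. Introduce a variable for each partial sum, require it to equal the sum of its two children, and require the total to be zero. Let $A$ be the resulting matrix. Its number of columns and its row and column sparsities are as stated. Solutions of (5) extend uniquely to $\ker A$, and every vector in $\ker A$ arises this way. This proves (a). The planted solution has $O(q^2\cdot q\log m)=O(q^4t)\le q^5$ nonzero entries, which proves (b). ∎

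**Lemma 3.** Let $A$ be an integer matrix with $\nu$ columns. Fix $o\le\nu$, with coordinate vector $e_o$, and fix $0<\gamma<1$. Put
$$
\lambda=\gamma^{-2}(1+\|A\|_F^2)^\nu,\qquad P=e_oe_o^T+\frac{\gamma^2}{\nu}I_\nu+\lambda A^TA,
$$
$$
\Omega_0=\begin{pmatrix}P&-I_\nu\\-I_\nu&P^{-1}+\lambda^{-1}I_\nu\end{pmatrix},\qquad c_0=\begin{pmatrix}P^{-1}e_o\\0\end{pmatrix}.
$$
Then $\Omega_0$ is positive definite, and the following hold in the model with precision matrix $\Omega_0$.

(a) If every nonzero vector in $\ker A$ has more than $T$ nonzero entries, then $\|c_0\|_J\le\gamma$ for all $|J|\le T$.

(b) If $Au=0$ and $u_o=\|u\|_\infty=1$, then $c^*=(u,0)$ satisfies $\|c^*-c_0\|_{\Omega_0}\le\gamma$ and $1\le\|c^*\|_{\Omega_0}^2\le2$.

*Proof.* Let $\xi\sim N(0,P^{-1})$ and $\zeta\sim N(0,\lambda I_\nu)$ be independent. Then $\Omega_0$ is the precision matrix of $(\xi+P^{-1}\zeta,\ \zeta)$, and so it is positive definite.

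(a) Take a coefficient vector $(f,f')$ supported on $J$, and put $g=P^{-1}f$. Its inner product with $c_0$ is $g_o$. Let $\Pi$ be the coordinate projection onto the complement of $\mathrm{supp}(f')$. The variance of the corresponding linear combination is
$$
g^TPg+\lambda\|g+f'\|_2^2\ge\lambda\,g^T(A^TA+\Pi)g .
$$
By hypothesis, the integer matrix $A^TA+\Pi$ is positive definite. Its determinant is at least 1, and its eigenvalues are at most $1+\|A\|_F^2$. Its smallest eigenvalue is therefore at least $(1+\|A\|_F^2)^{-\nu}$. So the variance is at least $g_o^2/\gamma^2$, which proves (a).

(b) We have $\|c^*\|_{\Omega_0}^2=u^TPu=1+\gamma^2\|u\|_2^2/\nu\in[1,2]$. Also $Pu=e_o+(\gamma^2/\nu)u$. Since $P\succeq(\gamma^2/\nu)I_\nu$,
$$
\|c^*-c_0\|_{\Omega_0}^2=(\gamma^2/\nu)^2\,u^TP^{-1}u\le\gamma^2\|u\|_2^2/\nu\le\gamma^2.\qquad∎
$$

The second diagonal block of $\Omega_0$ may be dense. However, $c^*$ is supported on the first block, whose rows are sparse. The next lemma uses this to preserve the sparsity of $c^*$. Transferring Gaussian models through graph minors follows Kelner et al. (2021), and here we also keep track of the depth.

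**Lemma 4.** Let $\Omega_0$ be a rational positive definite $h\times h$ matrix, with $d_i$ nonzero off-diagonal entries in row $i$. Suppose that a clique minor of depth $r$ and size at least $h$ in $G$ is given. In polynomial time one can construct a positive definite $\Omega$ supported on $G$ and a linear map $\iota:\mathbb R^h\to\mathbb R^p$ such that, for all $a$:

(a) $\|\iota a\|_\Omega=\|a\|_{\Omega_0}$;

(b) $\|\iota a\|_0\le\sum_{i:a_i\ne0}(1+rd_i)$;

(c) for every $J\subseteq V$ there is $J'$ with $|J'|\le|J|$ and $\|\iota a\|_J\le\|a\|_{J'}$, where the seminorms refer to $\Omega$ and $\Omega_0$ respectively.

*Proof.* In branch set $i$, take a spanning tree of depth at most $r$ with root $v_{ii}$. For $i\ne j$, fix an edge $v_{ij}v_{ji}$ from branch set $i$ to branch set $j$. Prune tree $i$ to the paths from its root to those $v_{ij}$ with $(\Omega_0)_{ij}\ne0$. Define
$$
z^T\Omega z=\sum_{i,j}(\Omega_0)_{ij}z_{v_{ij}}z_{v_{ji}}+\lambda'\sum_{\text{tree edges }vv'}(z_v-z_{v'})^2+\sum_{v\text{ in no tree}}z_v^2 .
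$$
This matrix is supported on $G$. Change coordinates to the root values, the differences along tree edges, and the remaining entries. The matrix becomes
$$
\begin{pmatrix}\Omega_0&Z\\Z^T&Z'+\lambda'I\end{pmatrix}\oplus I,
$$
where $Z$ and $Z'$ do not depend on $\lambda'$. It is positive definite when $\lambda'>\|Z'\|+\|Z\|^2\|\Omega_0^{-1}\|$. An integer of polynomial length satisfies this inequality.

Let $\iota a$ equal $a_i$ on tree $i$ and zero outside the trees. Parts (a) and (b) are immediate. For (c), let $J'$ index the trees that meet $J$. If $a'$ agrees with $a$ on $J'$, then $\iota a'$ agrees with $\iota a$ on $J$. Now apply (a) and Proposition 1(a). ∎

**Proof of Theorem 2(a).** Since $h_{\mathcal G}$ is not quasi-polynomial, the class contains a sequence of graphs with clique minors of depth $r\ge1$ and size $h\to\infty$, where $\log(r+2)=(\log h)^{o(1)}$.

For each graph, take the largest $N$ with $2m^3\le h$. Then $N\to\infty$ and $\log h=O(qt)=t^{O(1)}$, so $\log(r+2)\le t^{o(1)}$. Keep $2m^3$ branch sets, with one edge for each pair and the paths from the roots to these edges. The vertices kept induce a graph $G\in\mathcal G$ with
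$$
2m^3\le p\le2m^3(1+2m^3r)=2^{O(qt)} .
$$
Set $k=q^7r$ and $\gamma=2^{-p}$. Then $\log(k\log p)\le t^{o(1)}$. For large $N$, therefore, $k\le p$ and
$$
\phi_C(k\log p)\le2^t\le p. \tag{6}
$$

Suppose that the procedure in the theorem exists. We build a circuit for planted clique, with $G$ and its minor wired in. It first constructs $A$ by Lemma 2. For each $o\le\nu$, it then does the following.

1. Construct $\Omega$ and $c=\iota c_0$ by Lemmas 3 and 4.
2. Run the procedure twice, on independent samples from $x\sim N(0,\Omega^{-1})$ and $y=x^T\Omega c+\epsilon$, with $\epsilon\sim N(0,1)$.
3. Accept if an output satisfies $|J|\le2^t$ and $\|c\|_J>\gamma$.

If no run leads to acceptance, the circuit rejects.

All matrices have rational entries of length $p^{O(1)}$, so a common $\Lambda=p^{O(1)}$ is valid. By (6), $n=p^{O(1)}$. Each run is stopped at its time bound, and the Gaussian digits that it reads can be simulated in polynomial time with total variation error $o(1)$. The circuit therefore has size
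$$
p^{O(1)}=2^{O((\log N)^{1+\alpha/2})}.
$$

For a null input, Lemmas 2(a), 3(a) and 4(c) show that the circuit accepts with probability $o(1)$.

For a planted input, take the null vector $u$ from Lemma 2(b). Let $o$ index an entry of largest absolute value, and rescale so that $u_o=1$. Each row in the first block of $\Omega_0$ has at most $4q+1$ nonzero off-diagonal entries. By Lemma 4(b),
$$
\|\iota c^*\|_0\le q^5\{1+(4q+1)r\}\le k .
$$
The model with precision matrix $\Omega$, marginal covariance $\iota c^*$ and $\sigma=1$ thus satisfies (C1)–(C3).

By Lemmas 3(b) and 4(a), the Kullback–Leibler divergence between $n$ observations from this model and $n$ observations from the model in step 2 is at most $n\gamma^2/2=o(1)$. So with probability at least $8/9-o(1)$, one of the two runs returns $J$ with $|J|\le2^t$ and $\|\iota c^*\|_J\ge p^{-1/2}$. For this set,
$$
\|c\|_J\ge p^{-1/2}-\gamma>\gamma,
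$$
and the circuit accepts. This contradicts (C4). ∎

**Proof of Theorem 2(b).** For each $N$, put $h=2m^3$ and $r=\lceil\log_2h\rceil$. Take $h$ complete binary trees of depth $r$. Join every two trees by an edge between leaves, using each leaf at most once. The resulting graph has maximum degree three, a clique minor of depth $r$ and size $h$, and $h\le p\le4h^2$ vertices.

Thus $\log p=\Theta(qt)=\Theta(t^{1+2/\alpha})$. Since $\alpha/(2+\alpha)>\alpha/3$, for large $N$ we have
$$
k=q^7r\le(\log p)^8,\qquad\exp\{(\log p)^{\alpha/3}\}\le2^t .
$$
The same circuit now gives the contradiction. ∎

### S.5 Proof of Theorem 3

If $d$ is bounded and $h_{\mathcal G}$ is quasi-polynomial, then $M$ is quasi-polynomial in $k\log p$. Under (C3), $\sigma_y^2\le3$. Theorem 1 therefore gives loss at most $1/4$, with probability at least $3/4$, once $n$ exceeds a constant multiple of $M^4\log p$. So $\mathcal G$ is tractable.

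Conversely, suppose that $\hat\beta$ has loss at most $1/4$. By (C3) and Proposition 1(c), its support $J$ satisfies $\|c\|_J^2\ge1/4$, which is at least $1/p$ for $p\ge4$. A tractable class thus admits a procedure of the kind described in Theorem 2(a). Under (C4), $h_{\mathcal G}$ must be quasi-polynomial. ∎

### S.6 Proof of Proposition 3

Let $S=\mathrm{supp}(c)$, and let $W$ consist of the vertices within distance $2\rho$ of $S$. Then $|W|\le kg$. Apply the concentration argument of Section S.1 to the $p$ balls $B_i$ and to the fixed set $W$. With probability at least $1-p^{-2}$, (2) holds on every $B_i$ with the present $\delta$. On the same event, (3) holds on all subsets of $W$ with $\delta^2$ replaced by $C_0^2(kg+\log p)/n$.

If $B_i$ misses $S$, then $|\hat c|_{B_i}\le\sqrt2\,\delta\sigma_y\le2\delta\hat\sigma_y$, so $i$ is not selected. All selected balls therefore lie in $W$. If $i$ is not selected, (2) gives $\|c\|_{B_i}\le5\delta\sigma_y$. By (3), it suffices to find a vector supported on the selected balls with loss at most $25k\delta^2\sigma_y^2$.

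(a) Assign each clique term that meets $S$ to one of its vertices in $S$. Let $\Omega_i$ be the sum of the terms assigned to $i$. Then $\beta^0=\sum_{i\in S}\Omega_ic$, and $\Omega_i$ is supported on $B_i\times B_i$. Since $\Omega_i\preceq\Omega$, Proposition 1(a) gives $c^T\Omega_ic\le\|c\|_{B_i}^2$.

Let $\Theta$ be the sum of $\Omega_i$ over the unselected $i\in S$. Then $0\preceq\Theta\preceq\Omega$, so $\Theta\Sigma\Theta\preceq\Theta$. The vector $\beta^0-\Theta c$ is supported on the selected balls, and its loss is
$$
\|\Theta c\|_\Sigma^2\le c^T\Theta c\le25k\delta^2\sigma_y^2 .
$$

(b) Split $c$ into its parts $c^{(a)}$ on the components of $G[S]$. These parts are $\Omega$-orthogonal. If $i$ lies in component $a$, then $\Omega c^{(a)}$ is supported on $B_i$. Using this vector in the definition of $\|c\|_{B_i}$ gives $\|c^{(a)}\|_\Omega\le\|c\|_{B_i}$. Remove from $\beta^0$ the terms $\Omega c^{(a)}$ whose component has no selected vertex. By orthogonality, the resulting vector has loss at most $25k\delta^2\sigma_y^2$. ∎
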